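# Non-Crossing Quantile Regression with Few or No Covariates from Censored Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile networks for survival data are often trained with Kaplan–Meier weights, so that a censored subject affects the weights but its covariates are never read. We determine what this costs. Suppose that covariates are available for all events and for at most $m$ censored subjects, chosen adaptively. We find the minimax excess pinball risk over Hölder conditional quantiles, up to constant factors, for every $m$ and for arbitrary continuous tails of the event and censoring distributions. For $m=0$ the classical rate survives exactly when $\int dF/G<\infty$, where $F$ is the event-time law and $G$ the censoring survival function. Under proportional censoring it is lost once half of the subjects are censored. The optimal design reads the subjects with the longest follow-up. The optimal estimator relabels them as events, or deletes them when the budget is small, and needs no knowledge of $F$ or $G$.

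## 1. Introduction

Conditional quantiles of a survival time describe early and late failure separately, on the original time scale. A standard way to fit them under right censoring is to weight the check loss of each observed event by the inverse Kaplan–Meier probability of remaining uncensored (Stute, 1993; Bang and Tsiatis, 2002; Huang, Ma and Xie, 2007). Jia and Jeong (2022) train neural networks in this way. The Censored Non-crossing Quantile (CNQ) framework of Huang et al. (2026) extends the approach to several ordered quantiles.

Existing learning bounds for such losses keep the weights bounded. Ausset, Clémençon and Portier (2022) restrict the risk to a region where the survival functions stay away from zero. Huang et al. (2026) assume that the censoring survival function is bounded below on the whole support of the event time. They obtain excess risk of order $(N/\log N)^{-\beta/(2\beta+p)}$ for $\beta$-smooth quantiles of $p$ covariates, and note that the assumption fails for bounded censoring with unbounded event times. They also report that their fits place events too early, and attribute this to the indirect role of censored subjects in the loss.

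That observation raises a question about information. The weighted loss can be computed without the covariates of any censored subject. Is the resulting loss of accuracy a defect of the estimator, or is it unavoidable for every method that reads the same data? If it is unavoidable, how many censored subjects must be read, and which ones?

Our contributions are threefold. First, we prove a fast-rate oracle inequality for a stopped version of the weighted loss, with no positivity condition on the tail. The sample size in this inequality is the Kish effective sample size of the weights. Second, we find the exact minimax rate for every budget of censored covariates, over all adaptive designs and all estimators. A spline Kolmogorov–Arnold network (KAN) with the non-crossing output attains it without logarithmic loss. Third, we show that two natural alternatives are polynomially slower: a histogram fitted with the unmodified weights, and any estimator based on a random subcohort.

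## 2. Data and Motivation

### 2.1 Data Description

All times are on the log scale. Let $(T_i,C_i,X_i)$, $i\le N$, be i.i.d. event times, censoring times and covariates, with $X_i\in[0,1]^p$ of law $\nu$. Put $Y_i=T_i\wedge C_i$ and $\delta_i=1\{T_i\le C_i\}$. Write
$$
F(t)=\mathbb P(T\le t),\qquad S=1-F,\qquad G(t)=\mathbb P(C>t),\qquad H=SG .
$$
The targets are the conditional quantiles $q_k(x)$ of $T$ at fixed levels $0<\tau_1<\dots<\tau_K<1$. With $\rho_\tau(a)=a(\tau-1\{a<0\})$, the excess risk of $f=(f_1,\dots,f_K)$ is
$$
\mathcal E(f)=\frac1K\sum_{k=1}^K\mathbb E\big[\rho_{\tau_k}\{T-f_k(X)\}-\rho_{\tau_k}\{T-q_k(X)\}\big].
$$

A *design with budget* $m\in\{0,\dots,N\}$ observes every $(Y_i,\delta_i)$ and the covariates of every event. It then requests the covariates of at most $m$ censored subjects, one at a time. Each request may depend on everything seen so far and on independent randomization.

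### 2.2 Motivation: Why Count Censored Covariates?

Any procedure that trains and validates with marginal Kaplan–Meier weighted losses alone has budget zero, whatever its architecture or weight truncation. Positive budgets describe cohorts in which follow-up is cheap and biomarkers are expensive. We address three questions.

- **(Q1)** What is the best accuracy achievable with budget zero?
- **(Q2)** Does the usual weighted loss achieve it?
- **(Q3)** How does accuracy improve with the budget, and how should the budget be spent?

## 3. Methodology

### 3.1 Existing Work

Let $R(t)=\#\{i:Y_i\ge t\}$, and let $\widehat S=1-\widehat F$ and $\widehat G$ be the Kaplan–Meier estimators. CNQ minimizes
$$
\frac1K\sum_{k=1}^K\sum_{i=1}^N w_i\,\rho_{\tau_k}\{Y_i-f_k(X_i)\},\qquad 
w_i=\frac{\delta_i}{N\widehat G(Y_i^-)}=\frac{\delta_i\widehat S(Y_i^-)}{R(Y_i)} . \tag{1}
$$
The minimum is over functions $f=\Phi(r)$, where $\Phi(r)_k=r_1+\sum_{j=2}^k\sigma(r_j)$ and $\sigma(u)=\log(1+e^u)$. Other methods read all covariates (Dabrowska, 1992; De Backer, El Ghouch and Van Keilegom, 2019; Pearce et al., 2022). They have $m=N$ in our terms.

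**What is new relative to CNQ and end-point sampling.** Several of our ingredients have precedents.

- Budget zero is the mark-variable model of Huang and Louis (1998). Integrability of $1/G$ is the familiar condition for root-$N$ limits of Kaplan–Meier integrals (Stute, 1995; Akritas, 2000).
- Trimming large inverse weights is studied for scalar parameters by Khan and Tamer (2010) and Ma and Wang (2020).
- The effective sample size of Kish (1965) appears in the work of Brock and Nagler (2026) on weighted risk minimization for nonstationary data.
- Reading the longest-followed censored subjects is the end-point sampling of Yao, Yu and Chen (2017), proposed for the Cox model. Tao, Zeng and Lin (2020) optimize two-phase designs for finite-dimensional regression parameters.

The new result is a matching pair of nonparametric bounds, valid for all tails and all budgets. It shows that the choice of design changes the exponent of the rate.

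### 3.2 Stopped CNQ Framework

**Stopped weights.** Let $t_\ell$ be the $(\ell+1)$th largest observed time, so that $\ell$ subjects are followed beyond it. Define
$$
\omega_i=\begin{cases}w_i,&Y_i\le t_\ell,\\ \widehat S(t_\ell)/\ell,&Y_i>t_\ell,\end{cases}
\qquad\qquad \Sigma_\ell=\sum_{i=1}^N\omega_i^2 .
$$
These weights sum to one, and $1/\Sigma_\ell$ is their effective sample size. For $\kappa\in\{0,1\}$, the stopped estimator $\widehat f$ minimizes (1) with weights $\omega_i$ for $Y_i\le t_\ell$ and $\kappa\omega_i$ for $Y_i>t_\ell$.

For $\kappa=1$ this is ordinary CNQ after the $\ell$ longest-followed subjects have been relabelled as events. It extends Efron's (1967) convention for the largest observation and needs budget $\ell$. For $\kappa=0$ those subjects are deleted from the loss, and the budget is zero.

**Model classes.** Fix envelopes $M$ and $B$. A *class of dimension $P$* is a set $\mathcal F=\Phi(\mathcal R)$, where $\mathcal R$ is a nonempty compact subset of $\mathcal L^K$ and $\mathcal L$ is a linear space of bounded functions of dimension at most $P$. We require $\|r_k\|_\infty\le B$ and $\|f_k\|_\infty\le M$ throughout the class.

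**Choice of resolution.** Let $\mathcal F_J$, $J\ge1$, be classes of dimension $P_J=dJ^p$, with an integer $d\ge5$. Put $\bar\ell=\lfloor N/(2A)\rfloor$, where $A$ is the constant in (A1) below. For $P_J\le\bar\ell$ define
$$
\ell_J=(m\wedge\bar\ell)\vee P_J,\qquad \widehat J=\max\{J:\ P_J\Sigma_{\ell_J}\le J^{-2\beta}\}. \tag{2}
$$
The *tuned estimator* uses $\mathcal F_{\widehat J}$ and $\ell_{\widehat J}$. It takes $\kappa=1$ if $m\ge P_{\widehat J}$ and $\kappa=0$ otherwise, so it respects the budget.

## 4. Theoretical Guarantees

Fix $A\ge3$. We use the following conditions.

- **(A1)** $(T,X)\perp C$, the functions $F$ and $G$ are continuous, and $H(M)\ge1/A$.
- **(A2)** On $\{t:H(t)>0\}$, we have $dF(t\mid x)=\pi(t,x)\,dF(t)$ with $\pi\le A$, and $\bar\pi(t,x):=S(t\mid x)/S(t)\le A$.
- **(A3)** On $[-M,M]$, $F(\cdot\mid x)$ has a density bounded by $A$. For each $k$, this density is at least $1/A$ on $[q_k(x)-1/A,\,q_k(x)+1/A]\subset[-M,M]$.

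(A1) asks for follow-up only over the range of the quantiles. Beyond $M$, the function $G$ may decay at any speed or vanish. (A2) makes tails comparable across covariate values. With a bounded linear predictor, it holds in proportional odds models, and in Cox models whose follow-up ends while $S>0$. (A3) is the usual curvature condition.

All rates are governed by the function
$$
V(u)=\int\frac{S}{H\vee u}\,dF,\qquad 0<u\le1 .
$$
It is nonincreasing, $uV(u)$ is nondecreasing, and $1/2\le V(u)\le1/(2u)$. As $u\downarrow0$, it increases to $\int dF/G$.

**Theorem 4.1 (Oracle inequality for stopped weights).** *Assume (A1)–(A3). Let $5\le\ell\le\bar\ell$ and let $\mathcal F$ be a class of dimension $P$. Then*
$$
\mathbb E\,\mathcal E(\widehat f)\le\mathbb E\Big[3\inf_{f\in\mathcal F}\mathcal E(f)+C\{P+(1-\kappa)\ell\}\,\Sigma_\ell\Big], \tag{3}
$$
$$
\mathbb E\,\Sigma_\ell\le \frac CN\,V\Big(\frac\ell N\Big), \tag{4}
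$$
*where $C$ depends only on $A,B,M,K$. Inequality (3) also holds when $(\ell,\kappa,\mathcal F)$ is selected from a finite list, provided that the event of selecting a triple with index $\ell$ is determined by the times and indicators observed up to $t_\ell$.*

The proof conditions on the follow-up data, which makes the weights deterministic and leaves the covariates independent. The error due to the times is a martingale that does not involve the class. The error due to the covariates is an offset Rademacher average. Details are in Appendices A and B.

For the minimax statement, let $\mathcal P(F)$ be the set of laws of $(T,X)$ with marginal $F$ that satisfy (A2), (A3) and $\max_k\|q_k\|_{C^\beta}\le A$. Define
$$
\mathfrak M_{N,m}=\inf\ \sup_{\mathcal P(F)}\mathbb E\,\mathcal E(\widehat f).
$$
The infimum is over all designs with budget $m$ and all estimators, and both may use $F$ and $G$. We add two conditions.

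- **(A4)** On $[-M,M]$, $F$ has a positive $C^\infty$ density. Also $F(-M)<\tau_1$ and $\tau_K<F(M)$, and $A$ is large enough in terms of this part of $F$.
- **(A5)** $\inf_{f\in\mathcal F_J}\max_k\|f_k-q_k\|_\infty\le dJ^{-\beta}$ for all $J$ and all laws in $\mathcal P(F)$.

Under (A3), adjacent quantiles differ by at least $(\tau_k-\tau_{k-1})/A$, so $\Phi^{-1}(q)$ lies in a bounded $C^\beta$ ball. Hence piecewise polynomials on a grid of mesh $1/J$ satisfy (A5) for large $B$ and $d$.

So does the two-layer spline-KAN sieve of Huang et al. (2026) with its polynomial second-layer dictionary, intersected with our envelopes. They prove that its raw outputs approximate $\Phi^{-1}(q)$ uniformly to order $J^{-\beta}$. These outputs are piecewise polynomials of bounded degree on $O(J^p)$ fixed cells, so the class has dimension $O(J^p)$.

**Theorem 4.2 (Minimax rate for every budget).** *Assume (A1), (A4) and (A5). For all large $N$ and all $0\le m\le N$,*
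$$
\mathfrak M_{N,m}\asymp\min_{1\le P\le N}\Big\{P^{-2\beta/p}+\frac PN\,V\Big(\frac{m\vee P}N\Big)\Big\}, \tag{5}
$$
*and the tuned estimator attains this order. The constants and the threshold for $N$ depend only on $p,\beta,(\tau_k),A,B,M,d$ and the restriction of $F$ to $[-M,M]$.*

The lower bound moves tail mass between neighbouring covariate values and keeps $F$ fixed. This changes every conditional quantile, although only late events and requested covariates can reveal the change. Appendix C gives both bounds.

**Corollary 4.3 (Censoring regimes).** *Fix $F$ and $G$ as in Theorem 4.2, and put $s=2\beta/(2\beta+p)$.*

*(i) $\mathfrak M_{N,0}\asymp N^{-s}$ if and only if $\int dF/G<\infty$. Also, $\mathfrak M_{N,0}\to0$ if and only if $G(T)>0$ almost surely.*

*(ii) Under proportional censoring $G=S^{(1-\mu)/\mu}$ (Koziol and Green, 1976), where $\mu=\mathbb P(\delta=1)$,*
$$
\mathfrak M_{N,m}\asymp
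\begin{cases}
N^{-s},&\mu>1/2,\\[2pt]
\big[N/\log\{eN/(m\vee1)\}\big]^{-s},&\mu=1/2,\\[2pt]
\min\big\{N^{-2\beta\mu/(\beta+\mu p)},\ (N^{2\mu}m^{1-2\mu})^{-s}\big\},&\mu<1/2 .
\end{cases}
$$

*(iii) If $\mathbb P\{G(T)=0\}>0$, then $\mathfrak M_{N,m}\asymp(1+m)^{-s}$, however large $N$ is.*

Here $N^{-s}$ is the classical nonparametric rate (Stone, 1982). Part (iii) covers bounded censoring with unbounded event times, as in the simulation design of Huang et al. (2026). The next result shows that the stopping and the design both matter.

**Theorem 4.4 (Unmodified weights and random subcohorts).** *Assume (A1), (A4) and proportional censoring with $\mu<1/2$. There is $c>0$ such that the following hold for large $N$.*

*(a) Let $K=1$ and $\beta\le1$. Minimize (1) over histograms with values in $[-M,M]$ on $J^p\le cN$ equal cubes. For every such $J$, the worst-case risk over $\mathcal P(F)$ is at least*
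$$
c\,N^{-2\beta\mu/\{\beta+\mu p+(1-2\mu)\min(\beta,\,p/2)\}} .
$$

*(b) If the requested subjects are the censored members of a simple random subcohort of size $m$ (Prentice, 1986), every estimator has worst-case risk at least $c\min\{N^{-2\beta\mu/(\beta+\mu p)},\,m^{-s}\}$.*

Histograms satisfy (A5) when $\beta\le1$. Thus the same sieve that is polynomially suboptimal in (a) becomes optimal once the longest-followed subjects are deleted.

**Remark 4.5 (Scope of the bounds).** The lower bound in (5) applies to every architecture. The upper bound needs raw outputs in a linear space of small dimension, so it does not cover the Transformer sieves. It concerns exact minimizers and takes $\beta$ and $A$ as known. When $G$ is bounded below on the support of $T$, it gives $N^{-s}$, the square of the polynomial rate of Huang et al. (2026), but it uses (A2)–(A3), which they do not assume. The lower bound perturbs $\nu$ and does not apply when $\nu$ is known.

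## 5. Discussion

We return to the questions of Section 2.2. **(Q1)** The optimal rate with budget zero is (5) with $m=0$. Ignoring censored covariates costs only a constant exactly when $\int dF/G<\infty$, and otherwise no architecture can restore the classical rate. **(Q2)** The unmodified loss can fall short even of this slower benchmark. Deleting about as many subjects as the class has dimensions repairs it. **(Q3)** Reading the longest-followed subjects is rate-optimal among all adaptive designs. Under heavy proportional censoring, and once $m$ exceeds the dimension, they give the accuracy of an uncensored sample of size $N^{2\mu}m^{1-2\mu}$. The corresponding size for a random subcohort is at most of order $m$.

Two problems remain open. One is the rate when tails differ without bound across covariate values, where the stopping time should presumably depend on $x$. The other is whether stopped risk minimization remains optimal for networks that can place narrow spikes at heavily weighted subjects.

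## Appendix A. Technical Results

Let $\mathcal G_t$ be generated by the times and indicators observed up to $t$, without covariates. Put $\Lambda=-\log S$ and $D(t)=\sum_i\delta_i1\{Y_i\le t\}$. Then $\mathcal M=D-\int R\,d\Lambda$ is a square-integrable martingale with predictable variation $\int R\,d\Lambda$ (Gill, 1980). Since $d\widehat F=\widehat S_-\,dD/R$, the ratio $Z=\widehat S/S$ satisfies
$$
dZ=-Z_-\,d\mathcal M/R \tag{6}
$$
up to the last observed time. The ratio $\widehat S(t)/R(t^+)$ is unchanged by an event and increases at a censoring.

**Lemma A.1 (Effective sample size).** *The sequence $\ell\Sigma_\ell$ is nondecreasing and at most one. Inequality (4) holds for $5\le\ell<N$, with a universal constant.*

*Proof.* The weights sum to one and are at most $\widehat S(t_\ell)/\ell$, so $\ell\Sigma_\ell\le1$. Let $a=\sum_{Y_i\le t_{\ell+1}}w_i^2$ and $z=\widehat S(t_{\ell+1})$, so that $\Sigma_{\ell+1}=a+z^2/(\ell+1)$. If the observation at $t_\ell$ is an event, then $\Sigma_\ell=\Sigma_{\ell+1}$. Otherwise $\Sigma_\ell=a+z^2/\ell$. In both cases $\ell\Sigma_\ell\le(\ell+1)\Sigma_{\ell+1}$.

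For (4), stop $Z$ at $t_\ell$ and put $I(t)=\int_{-\infty}^{t\wedge t_\ell}d\Lambda/R$. By (6) and the inequality $(1-x)^8\le1-8x+28x^2$ on $[0,1]$, the drift of $Z^8$ is at most $28Z^8\,dI$. Hence $\mathbb E[Z(t)^8e^{-28I(t)}]\le1$.

The variables $-\log H(Y_i)$ are standard exponential, and $d\Lambda\le-d\log H$. Rényi's representation of their spacings gives $I(\infty)\le\sum_{r=\ell+1}^N E_r/r^2$, with independent standard exponentials $E_r$. By Cauchy–Schwarz,
$$
\mathbb E Z(t)^4\le\big(\mathbb Ee^{28I(\infty)}\big)^{1/2}\le\prod_{r\ge6}(1-28/r^2)^{-1/2}<\infty .
$$

Compensation and the identity $S(t)^2=2\int_t^\infty S\,dF$ give
$$
\mathbb E\sum_{Y_i\le t_\ell}w_i^2=\mathbb E\int_{-\infty}^{t_\ell}\frac{Z^2}{R}\,S\,dF,\qquad
\frac{\widehat S(t_\ell)^2}{\ell}=2\int_{t_\ell}^\infty\frac{Z^2}{\ell}\,S\,dF .
$$
We have $R>\ell$ up to $t_\ell$ and $R\le\ell$ afterwards. Therefore
$$
\mathbb E\Sigma_\ell\le2\int\mathbb E\Big[\frac{Z(t)^2}{R(t)\vee\ell}\Big]S(t)\,dF(t).
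$$
Now $R(t)$ is binomial with parameters $N$ and $H(t)$, so $\mathbb E[\{(R+1)(R+2)\}^{-1}]\le(NH)^{-2}$. Also $2(R\vee\ell)^2\ge(R+1)(R+2)$. Thus $\mathbb E(R\vee\ell)^{-2}\le2(NH\vee\ell)^{-2}$, and Cauchy–Schwarz proves (4). ∎

**Lemma A.2 (Time martingales).** *Let $\widehat t=t_\ell$, with $\ell$ selected as in Theorem 4.1, and define*
$$
U_x(t)=\int_{-\infty}^t\pi(s,x)\,d\widehat F(s)+\widehat S(t)\bar\pi(t,x)-1 .
$$
*Then $\mathbb E\sup_{t\le\widehat t}U_x(t)^2$ and $\mathbb E\sup_{t\le M\wedge\widehat t}\{Z(t)-1\}^2$ are both at most $4A^2\,\mathbb E\Sigma_\ell$.*

*Proof.* The selection rule makes $\widehat t$ a stopping time. We have $U_x(-\infty)=0$ and $d\bar\pi=(\bar\pi-\pi)\,d\Lambda$. The product rule gives
$$
dU_x=\frac{\widehat S_-}{R}\,(\pi-\bar\pi)\,d\mathcal M ,
$$
which is a form of the martingale representation of Kaplan–Meier integrals (Akritas, 2000). Here $|\pi-\bar\pi|\le A$. In (6), $Z_-\le A\widehat S_-$ on $(-\infty,M]$. Both claims now follow from Doob's inequality and
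$$
\mathbb E\int_{-\infty}^{\widehat t}(\widehat S_-/R)^2R\,d\Lambda=\mathbb E\sum_{Y_i\le\widehat t}w_i^2\le\mathbb E\Sigma_\ell . \qquad ∎
$$

## Appendix B. Proof of Theorem 4.1

Lemma A.1 gives (4), so it remains to prove (3). Write $\|f\|^2=K^{-1}\sum_k\int f_k^2\,d\nu$. We have
$$
\mathcal E(f)=\frac1K\sum_k\int\!\!\int_{q_k(x)}^{f_k(x)}\{F(z\mid x)-\tau_k\}\,dz\,d\nu(x).
$$
By (A3), there is $c_0=c_0(A,M)>0$ such that every $f$ bounded by $M$ satisfies
$$
c_0\|f-q\|^2\le\mathcal E(f)\le\min\{A\|f-q\|^2/2,\ 2M\}. \tag{7}
$$
Let $f^*$ minimize $\mathcal E$ over $\mathcal F$, and define the loss difference
$$
g_f(t,x)=\frac1K\sum_k\big[\rho_{\tau_k}\{t-f_k(x)\}-\rho_{\tau_k}\{t-f_k^*(x)\}\big]
=\frac1K\sum_k\int_{f_k^*(x)}^{f_k(x)}(1\{t\le z\}-\tau_k)\,dz .
$$
It does not depend on $t$ for $t\ge M$.

*Step 1: conditioning.* Put $\widehat t=t_\ell$, $\mathcal G=\mathcal G_{\widehat t}$ and $\Omega=\{\widehat t\ge M\}$. The number of subjects at risk at $M$ is binomial with mean at least $N/A$. Chernoff's bound therefore gives $\mathbb P(\Omega^c)\le e^{-N/(8A)}$.

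Let $\omega_i^\kappa$ be the weights used by the estimator, and put $W(f)=\sum_i\omega_i^\kappa g_f(Y_i\wedge\widehat t,X_i)$. On $\Omega$ we have $W(\widehat f)\le0$.

Given $\mathcal G$, the weights and the class are fixed, and the covariates are independent. By (A1), an event with $Y_i\le\widehat t$ has covariate density $\pi(Y_i,\cdot)$ with respect to $\nu$. Each subject with $Y_i>\widehat t$ has covariate density $\bar\pi(\widehat t,\cdot)$. Write $\overline W(f)=\mathbb E\{W(f)\mid\mathcal G\}$.

*Step 2: the error due to the times.* Work on $\Omega$, and first take $\kappa=1$. For $z\le M$,
$$
\int_{-\infty}^z\pi(t,x)\,d\widehat F(t)-F(z\mid x)=U_x(z)-\{Z(z)-1\}S(z\mid x).
$$
Consequently $\overline W(f)-\{\mathcal E(f)-\mathcal E(f^*)\}$ equals
$$
\frac1K\sum_k\int\!\!\int_{f_k^*(x)}^{f_k(x)}\Big[U_x(z)-\{Z(z)-1\}S(z\mid x)-\tau_kU_x(\widehat t)\Big]dz\,d\nu(x).
$$
Its absolute value is at most $\Delta\|f-f^*\|$, where
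$$
\Delta^2=\int\Big\{2\sup_{t\le\widehat t}|U_x(t)|+\sup_{t\le M\wedge\widehat t}|Z(t)-1|\Big\}^2d\nu(x).
$$
Lemma A.2 gives $\mathbb E\Delta^2\le40A^2\,\mathbb E\Sigma_\ell$.

Taking $\kappa=0$ changes $\overline W(f)$ by at most $A\widehat S(\widehat t)\|f-f^*\|$, and $\widehat S(\widehat t)^2\le\ell\Sigma_\ell$. Hence, on $\Omega$ and for all $f\in\mathcal F$,
$$
\big|\overline W(f)-\mathcal E(f)+\mathcal E(f^*)\big|\le\Delta'\|f-f^*\|,\qquad \Delta'=\Delta+(1-\kappa)A\sqrt{\ell\Sigma_\ell}. \tag{8}
$$

*Step 3: the error due to the covariates.* Define
$$
\Gamma=\sup_{f\in\mathcal F}\big\{\overline W(f)-W(f)-(c_0/8)\|f-f^*\|^2\big\}\ge0 .
$$
We bound it by an offset Rademacher average, in the manner of Liang, Rakhlin and Sridharan (2015). Let $\varepsilon_i$ be independent signs. We use the following contraction inequality (Meir and Zhang, 2003). If $|a_i(\theta)-a_i(\theta')|\le|b_i(\theta)-b_i(\theta')|$ for all $i,\theta,\theta'$, then for any real function $h$,
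$$
\mathbb E\sup_\theta\Big\{h(\theta)+\sum_i\varepsilon_ia_i(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{h(\theta)+\sum_i\varepsilon_ib_i(\theta)\Big\}.
$$

Symmetrize conditionally on $\mathcal G$ and split the supremum over $k$. The check loss is one-Lipschitz, so contraction replaces the $k$th loss difference by $f_k-f_k^*$.

This difference is a sum of at most $K$ terms, each of the form $r_1-r_1^*$ or $\sigma(r_j)-\sigma(r_j^*)$. Split the supremum again, sharing the offset equally, and contract to remove $\sigma$. Since $\sigma'\ge(1+e^B)^{-1}$ on $[-B,B]$, we have $\|r_j-r_j^*\|_{L^2(\nu)}\le C\|f-f^*\|$. We may therefore enlarge each supremum to all of $\mathcal L$ and obtain
$$
\mathbb E(\Gamma\mid\mathcal G)\le C\,\mathbb E\Big[\sup_{h\in\mathcal L}\Big\{\sum_i\varepsilon_i\omega_i^\kappa h(X_i)-c\|h\|_{L^2(\nu)}^2\Big\}\,\Big|\,\mathcal G\Big].
$$

Let $\phi$ be the vector of an orthonormal basis of $\mathcal L$ in $L^2(\nu)$. The supremum equals $|\sum_i\varepsilon_i\omega_i^\kappa\phi(X_i)|^2/(4c)$. By (A2), $\mathbb E\{|\phi(X_i)|^2\mid\mathcal G\}\le AP$ for every subject with positive weight. Hence
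$$
\mathbb E(\Gamma\mid\mathcal G)\le CP\,\Sigma_\ell . \tag{9}
$$

*Step 4: conclusion.* On $\Omega$, the inequality $W(\widehat f)\le0$ and (8) give
$$
\mathcal E(\widehat f)-\mathcal E(f^*)\le\Gamma+\frac{c_0}4\|\widehat f-f^*\|^2+\frac2{c_0}\Delta'^2 .
$$
By (7), the middle term is at most $\{\mathcal E(\widehat f)+\mathcal E(f^*)\}/2$. Thus $\mathcal E(\widehat f)\le3\mathcal E(f^*)+2\Gamma+4\Delta'^2/c_0$ on $\Omega$. Take expectations and use (9). The event $\Omega^c$ contributes at most $2Me^{-N/(8A)}\le C/N$, which is absorbed because $\Sigma_\ell\ge1/N$. ∎

## Appendix C. Minimax Rates

Put $v(P)=(P/N)V\{(m\vee P)/N\}$. This function is continuous and nondecreasing, $v(P)/P$ is nonincreasing, and $P/(2N)\le v(P)\le1/2$. For large $N$ there is a unique $P_*\in[1,N]$ with $P_*^{-2\beta/p}=v(P_*)$, and it satisfies $P_*\le(2N)^{p/(2\beta+p)}$. The right side of (5) lies between $P_*^{-2\beta/p}$ and $2P_*^{-2\beta/p}$.

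### C.1 Upper bound in Theorem 4.2

Write $\widehat v_J=P_J\Sigma_{\ell_J}=(P_J/\ell_J)\,\ell_J\Sigma_{\ell_J}$. By Lemma A.1, $\widehat v_J$ is nondecreasing in $J$ and at most one. In particular, $J=1$ qualifies in (2).

The event $\{\widehat J=J\}$ depends only on $\Sigma_{\ell_{J'}}$ for $J'\ge J$, so it is determined by time $t_{\ell_J}$. When $\kappa=0$, we have $\ell_{\widehat J}=P_{\widehat J}$. Thus (3), (7) and (A5) give
$$
\mathbb E\mathcal E(\widehat f)\le C\,\mathbb E\big(\widehat J^{-2\beta}+\widehat v_{\widehat J}\big)\le2C\,\mathbb E\widehat J^{-2\beta}.
$$

Let $J_0=\lceil P_*^{1/p}\rceil$, so that $P_{J_0}\le\bar\ell$ for large $N$. If $\widehat J<J_0$, then
$$
\widehat J^{-2\beta}\le4^\beta(\widehat J+1)^{-2\beta}<4^\beta\,\widehat v_{\widehat J+1}\le4^\beta\,\widehat v_{J_0}.
$$
In every case, therefore, $\widehat J^{-2\beta}\le J_0^{-2\beta}+4^\beta\widehat v_{J_0}$. Finally, $P_{J_0}\le d2^pP_*$ and $\ell_{J_0}\ge(m\vee P_*)/(4A)$. Inequality (4) and the monotonicity properties of $V$ give $\mathbb E\widehat v_{J_0}\le Cv(P_*)$. ∎

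### C.2 Lower bound in Theorem 4.2

**Lemma C.1 (Tail perturbation).** *Assume (A1) and (A4). There are $c_1,c>0$ with the following property. Let $P=J^p$, and let $a:\mathbb R\to[0,1/2]$ vanish on $(-\infty,M]$. Put*
$$
\epsilon=\int a\,dF,\qquad \bar a(t)=\frac1{S(t)}\int_t^\infty a\,dF .
$$
*Suppose that $\epsilon\le c_1J^{-\beta}$ and that, under every law in $\mathcal P(F)$, the design satisfies*
$$
N\int a^2G\,dF+\mathbb E\sum_{i\ \mathrm{requested}}\bar a(Y_i)^2\le\frac P{16}. \tag{10}
$$
*Then every estimator has worst-case risk at least $c\epsilon^2$.*

*Proof.* Fix a smooth function $\psi$ with compact support in $(0,1)^p$, with $\int\psi=0$ and $\|\psi\|_\infty=1$. Let $\psi_j$ be its rescaled copies on the $P$ cubes of side $1/J$. For $\theta\in\{-1,1\}^P$, put $b_\theta=\sum_j\theta_j\psi_j$ and give $(T,X)$ the law
$$
\{1+a(t)b_\theta(x)\}\,dF(t)\,dx .
$$
The marginal of $T$ is $F$, and $X$ has density $1+\epsilon b_\theta$. Hence $\pi$ and $\bar\pi$ are at most 3. For $t\le M$ we have $F(t\mid x)=F(t)/\{1+\epsilon b_\theta(x)\}$, so for small $c_1$,
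$$
q_{k,\theta}(x)=F^{-1}\big[\tau_k\{1+\epsilon b_\theta(x)\}\big]. \tag{11}
$$
Since $\|\epsilon b_\theta\|_{C^\beta}\le Cc_1$, condition (A4) places all these laws in $\mathcal P(F)$.

The times and indicators have the same law under every $\theta$. Given them, the covariates are independent with densities $1+\alpha_ib_\theta$. Here $\alpha_i=a(Y_i)$ for an event and $\alpha_i=\bar a(Y_i)$ for a censored subject.

Let $\theta$ and $\theta'$ differ only in coordinate $j$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, reading subject $i$ contributes at most $2\int(2\alpha_i\psi_j)^2\le8\alpha_i^2/P$. The rule for choosing requests does not depend on $\theta$. By the chain rule and (10), the laws of the full record have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We finish with Assouad's argument (Tsybakov, 2009). Clipping an estimator to $[-M,M]$ does not increase $\mathcal E$, so (7) applies. On cube $j$, the two possible functions $q_{1,\theta}$ in (11) have squared $L^2$ distance at least $c\epsilon^2/P$. Estimate $\theta_j$ by the one nearer to $\widehat f_1$. Averaged over $\theta$, this test errs with probability at least $1/4$, and each error costs a quarter of the squared distance. Summing over $j$ proves the claim. ∎

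Now take $J=\lfloor P_*^{1/p}\rfloor$, $P=J^p$ and $u=(m\vee P)/N$. Define
$$
a(t)=\lambda\,\frac{S(t)}{H(t)\vee u}\,1\{t>M\},\qquad V_+=\int_M^\infty\frac S{H\vee u}\,dF,\qquad \eta=\frac{N\lambda^2V_+}P .
$$
We have $V(u)-V_+\le1/G(M)\le A$ and $V_+\ge S(M)^2/2\ge1/(2A^2)$. Hence $V_+\asymp V(u)$. Moreover $\epsilon=\lambda V_+$, so $\epsilon^2=\eta PV_+/N$.

For the events, $S^2G=SH$ gives
$$
N\int a^2G\,dF\le N\lambda^2V_+=\eta P .
$$
For the requests, fix $t>M$. Since $H$ is nonincreasing,
$$
V_+\ge\frac1{H(t)\vee u}\int_t^\infty S\,dF=\frac{S(t)^2}{2\{H(t)\vee u\}} .
$$
It follows that
$$
\|\bar a\|_\infty^2\le\|a\|_\infty^2\le\frac{2\lambda^2V_+}u=\frac{2\eta P}{m\vee P}.
$$
Thus $\|a\|_\infty^2\le2\eta$, and the left side of (10) is at most $3\eta P$ for every design with budget $m$.

Choose $\lambda$ so that $\epsilon^2=\min\{c_1^2P^{-2\beta/p},\,PV_+/(48N)\}$. Then $\eta\le1/48$, and Lemma C.1 applies. Since $2^{-p}P_*\le P\le P_*$, we have $\epsilon^2\ge cP_*^{-2\beta/p}$. ∎

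### C.3 Proof of Corollary 4.3

For (iii), let $z=\mathbb P\{G(T)=0\}$. Then $z^2/(2u)\le V(u)\le1/(2u)$, so $v(P)\asymp P/(m\vee P)$. Minimizing over $P$ gives the claim.

For (i), we have $P_*^{1+2\beta/p}=N/V(P_*/N)$ and $P_*/N\to0$, which proves the first equivalence. If $G(T)>0$ almost surely, dominated convergence gives $uV(u)\to0$ as $u\downarrow0$. Then $v(P)\to0$ for each fixed $P$, so $\mathfrak M_{N,0}\to0$. The converse follows from (iii).

For (ii), $H=S^{1/\mu}$ gives
$$
V(u)=\tfrac12u^{2\mu-1}+\int_{u^\mu}^1y^{1-1/\mu}\,dy .
$$
This has order $1$, $\log(e/u)$ and $u^{2\mu-1}$ in the three cases. In the second case, $\log(eN/P_*)\asymp\log N$ by the bound on $P_*$. In the third, $v(P)\asymp\min\{(P/N)^{2\mu},\,P/(N^{2\mu}m^{1-2\mu})\}$. Substitution in (5) gives the stated rates. ∎

## Appendix D. Proof of Theorem 4.4

### D.1 Unmodified weights

Put $P=J^p$ and write $\tau$ and $q$ for the single level and its quantile.

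*Step 1: approximation error.* Use the laws of Lemma C.1 with $a=\epsilon1\{t>M\}/S(M)$ and $\epsilon$ a small multiple of $J^{-\beta}$. By (11), $q_\theta$ is at squared $L^2$ distance at least $c\epsilon^2$ from every histogram on the same cubes. The worst-case risk is therefore at least $cP^{-2\beta/p}$. This settles bounded $P$.

*Step 2: heavy subjects.* Now let $X$ be uniform and independent of $T$, so that $q$ is constant. Under proportional censoring, the $\delta_i$ are i.i.d. Bernoulli$(\mu)$ and independent of the $Y_i$.

Fix an integer $j$ with $j_0\le j\le P/2$, where $j_0$ is a large constant. Call the events among the $j$ longest-followed subjects *heavy*. Let $\delta^{(r)}$ be the indicator of the $r$th largest time. Then
$$
-\log\widehat S(t_j)\le\sum_{r>j}\frac{\delta^{(r)}}{r-1}.
$$
The sum has mean at most $\mu\{1+\log(N/j)\}$ and variance at most $1/(2j)$. Every heavy subject has weight at least $\widehat S(t_j)/j$. Put
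$$
w=e^{-2}j^{\mu-1}N^{-\mu},\qquad e_0=\min\{1/A,\ \tau Pw/(64A)\}.
$$

By (6), $Z$ stopped at the last observation is a nonnegative supermartingale. Compensation therefore gives $\mathbb E\{\widehat F(q+e_0)-\widehat F(q-e_0)\}\le2Ae_0$. By the inequalities of Chebyshev, Chernoff and Markov, the following hold together with probability at least $1/2$:

- there are at least $\mu j/2$ heavy subjects;
- each of them has time greater than $M$ and weight at least $w$;
- $\widehat F(q+e_0)-\widehat F(q-e_0)\le16Ae_0$.

*Step 3: displacement of one cell.* Condition on times and indicators with these properties. The cubes containing the subjects are then independent and uniform. Fix a cube, and let
$$
\Psi(z)=\sum w_i(1\{Y_i\le z\}-\tau),
$$
where the sum is over its non-heavy subjects. This is the right derivative of their loss.

The increment $\Psi(q+e_0)-\Psi(q-e_0)$ has mean at most $16Ae_0/P\le\tau w/4$. It is therefore smaller than $\tau w$ with probability at least $1/2$. Hence one of the two events
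$$
\{\Psi(q-e_0)>0\},\qquad\{\Psi(q+e_0)<\tau w\}
$$
has probability at least $1/4$.

On the first event, the fitted value is at most $q-e_0$ if the cube contains no heavy subject. On the second, it is at least $q+e_0$ if the cube contains one, since each heavy subject lowers the derivative by at least $\tau w$. The heavy subjects are placed independently of $\Psi$. The cube contains none with probability at least $1/2$, and at least one with probability at least $\mu j/(4P)$. By (7), the risk is at least
$$
c\,\frac jP\,\min\{1,\ Pj^{\mu-1}N^{-\mu}\}^2 .
$$

*Step 4: conclusion.* Take $j=j_0\vee\lceil P(P/N)^{\mu/(1-\mu)}\rceil$. This is at most $P/2$ when $4j_0\le P\le cN$. Together with Step 1, it shows that the worst-case risk is at least
$$
c\Big[P^{-2\beta/p}+\min\big\{PN^{-2\mu},\ (P/N)^{\mu/(1-\mu)}\big\}\Big].
$$
Minimizing over $P$ gives the smaller of $N^{-2\beta\mu/(\beta+p/2)}$ and $N^{-2\beta\mu/\{2\beta(1-\mu)+\mu p\}}$, up to a constant. This is the bound in (a). ∎

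### D.2 Random subcohorts

Apply Lemma C.1 with $a=\lambda1\{S(t)<z\}$ and $z=S(M)(P/N)^\mu$, where $P=J^p\le N$. Then $\epsilon=\lambda z$ and $N\int a^2G\,dF\le\lambda^2P$. Since $\bar a\le\epsilon/S$, the requests contribute at most
$$
m\epsilon^2\,\mathbb E\{(1-\delta)S(Y)^{-2}\}=m\epsilon^2\,\frac{1-\mu}{1-2\mu}
$$
to (10). The lemma therefore permits
$$
\epsilon^2\asymp\min\{P^{-2\beta/p},\ (P/N)^{2\mu},\ P/m\}.
$$
Taking $P\asymp N^{\mu p/(\beta+\mu p)}\vee m^{p/(2\beta+p)}$ proves (b). ∎
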